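# A Short Convergence Proof for Coordinated Online Learning with Coupled Constraints and Noisy Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror ascent augmented resource pricing (MAARP) coordinates selfish learning agents by charging them for shared resources. The main theorem of Tampubolon and Boche states that, in a strictly monotone game with noisy gradient feedback, the resulting play converges almost surely to the variational Nash equilibrium. We give a short, self-contained proof. One telescoping sum shows that the steps taken away from the equilibrium have finite total step size, and the Lipschitz continuity of the mirror map turns this into convergence. The prices only have to be bounded, so no limit point of them needs to be identified. Two hypotheses of the original theorem, reciprocity and trackability, turn out to be unnecessary.

## I. Introduction

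Users of a communication network or a power grid pursue their own goals while drawing on common resources. Prices are a natural way to keep such a population within capacity, since a resource can set its price from its own load.

*Online Learning under Resource Constraints:* In the MAARP method of Tampubolon and Boche [1], each agent accumulates noisy utility gradients, less marginal resource costs, in a score vector. A mirror map converts the score into an action. Each resource raises or lowers its price according to its load. The main result [1, Theorem 3] is the almost sure convergence of the actions to the variational Nash equilibrium.

*Problem Description:* The proof in [1] aims at the joint convergence of actions and prices. After an energy bound and a noise estimate, it has four further stages:

1. It passes to a variational inequality on the action-price space.
2. It argues that a subsequence of the iterates approaches a solution of that inequality.
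3. It constructs a supermartingale to show that the energy has a limit.
4. It uses a reciprocity condition on the regularizers to identify this limit as zero.

The second stage is the delicate one, because there is no strict monotonicity in the price direction (Remark 2). The theorem, however, concerns only the actions. We look for a proof that takes advantage of this.

*Our Contributions:* We keep the energy of [1] but prove only that it is bounded. The same inequality shows that the step sizes used outside any neighborhood of the equilibrium are summable. Late excursions from the neighborhood therefore barely change the score, and hence barely change the action. This estimate, (12) below, replaces all four stages. In particular:

- We obtain the full conclusion of [1, Theorem 3], under the same noise model.
- We use neither reciprocity nor the trackability condition on the parameters, and we allow the augmentation to vanish.
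- We use no lemma of [1]. The only martingale result needed is the convergence of $L^2$-bounded martingales.

### Relation to Prior Works

*a) Learning in Games:* Without coupled constraints, convergence was proved by Mertikopoulos and Zhou [2], using reciprocity and a continuous-time approximation. The Fenchel coupling that enters the energy is due to Mertikopoulos and Sandholm [3]. That reciprocity is restrictive even for the quadratic regularizer was pointed out in [4].

*b) Primal-Dual Methods:* Adding a primal and a dual distance so that the cross terms cancel goes back to Arrow, Hurwicz, and Uzawa [5]. Our Lemma 2 is a one-step version of this computation, which appears in [1, Theorem 4]. Almost sure results for related schemes with Euclidean projections are given in [6]–[8]. Such recursions are commonly treated with the Robbins–Siegmund theorem [9]. We take logarithms instead, as in the usual proof of Grönwall's inequality. For MAARP itself, we know of no earlier proof other than that of its authors.

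*c) Slowly Varying Sequences:* Our last step rests on a known principle: a nonnegative sequence that varies slowly and has a finite step-weighted sum tends to zero. It appears in Alber, Iusem, and Solodov [10]. Stochastic versions are due to Bertsekas and Tsitsiklis [11], Orabona [12] (restated in [13]), and Li and Milzarek [14]. These are the closest precedents for our argument, and we claim no novelty for the principle. Our observation is that, applied to the scores, it removes the need for both reciprocity and a limit analysis of the prices. We prove the instance we need directly, with one return time in place of the two interlaced crossing sequences used in [14].

### Paper Organization

Sections II and III describe the game and the algorithm. Section IV states and proves the theorem, and Section V discusses its scope. The Appendix supplies two textbook facts.

### Basic Notations

We equip $\mathbb R^D$ with a norm $\|\cdot\|$ whose dual norm is $\|\cdot\|_*$. The Euclidean norm is written $|\cdot|$. Inequalities between vectors and the positive part $[\cdot]_+$ are taken entrywise. Random variables are defined on a probability space with a filtration $(\mathcal F_n)_{n\ge0}$, and a.s. means almost surely. Statements of [1] are numbered as in its arXiv version.

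## II. Model Description and Preliminaries

### A. Games with Coupled Constraints

Agent $i\in\{1,\dots,N\}$ chooses an action $x^{(i)}$ from a nonempty compact convex set $\mathcal X_i$ and has utility $u_i$. Put $\mathcal X=\prod_i\mathcal X_i\subset\mathbb R^D$ and $v=(\nabla_{x^{(i)}}u_i)_i$. The overloads of $R$ resources are given by $g:\mathcal X\to\mathbb R^R$, and the feasible set is $\mathcal Q=\{x\in\mathcal X: g(x)\le0\}$.

**Assumption 1:** *The map $v$ is continuous and strictly monotone, that is, $\langle v(x)-v(x'),x-x'\rangle<0$ for distinct $x,x'\in\mathcal X$.*

**Assumption 2:** *The components of $g$ are convex and continuously differentiable.*

**Assumption 3 (Slater's condition):** *Some $\bar x\in\mathcal X$ satisfies $g(\bar x)<0$.*

A *variational Nash equilibrium* is a point $x_*\in\mathcal Q$ with $\langle v(x_*),x-x_*\rangle\le0$ for all $x\in\mathcal Q$. There is exactly one such point, and it has a Lagrange multiplier $\lambda_*\in\mathbb R^R_{\ge0}$ (Proposition 4):

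$$
\langle v(x_*),x-x_*\rangle\le\langle\lambda_*,g(x)\rangle\qquad\text{for all }x\in\mathcal X. \tag{1}
$$

We fix any such $\lambda_*$. By Assumption 1, the function

$$
h(x):=\langle v(x_*)-v(x),\,x-x_*\rangle
$$

is continuous, vanishes at $x_*$, and is positive elsewhere on $\mathcal X$.

### B. Mirror Map and Fenchel Coupling

Let $\psi:\mathcal X\to\mathbb R$ be continuous and $K$-strongly convex with respect to $\|\cdot\|$, where $K>0$. In the setting of [1], $\psi$ is the sum of the agents' regularizers and $\|x\|^2=\sum_i\|x^{(i)}\|_i^2$. The *mirror map* and the *Fenchel coupling* are

$$
\begin{aligned}
\Phi(y)&:=\operatorname*{arg\,max}_{x\in\mathcal X}\{\langle y,x\rangle-\psi(x)\},\\
F(p,y)&:=\max_{x\in\mathcal X}\{\langle y,x-p\rangle-\psi(x)+\psi(p)\}.
\end{aligned}
$$

Taking $x=p$ shows that $F\ge0$. The mirror map is Lipschitz continuous (Proposition 5):

$$
\|\Phi(y')-\Phi(y)\|\le\tfrac1K\|y'-y\|_*. \tag{2}
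$$

The point $\Phi(y')$ attains the maximum defining $F(p,y')$ and is a candidate in the one defining $F(p,y)$. Hence $F(p,y')-F(p,y)\le\langle y'-y,\Phi(y')-p\rangle$, and (2) gives

$$
F(p,y')\le F(p,y)+\langle y'-y,\Phi(y)-p\rangle+\tfrac1K\|y'-y\|_*^2. \tag{3}
$$

### C. Noisy Feedback

When the population plays $X_n$, it observes $v(X_n)+M_{n+1}$. The error $M_{n+1}$ is $\mathcal F_{n+1}$-measurable and satisfies

$$
\mathbb E[M_{n+1}\mid\mathcal F_n]=0,\qquad \sigma_{n+1}^2:=\mathbb E\|M_{n+1}\|_*^2<\infty .
$$

## III. Mirror Ascent with Augmented Pricing

Fix deterministic step sizes $\gamma_n\ge0$ and augmentation weights $\alpha_n\ge0$. From a given score $Y_0\in\mathbb R^D$ and price vector $\Lambda_0\in\mathbb R^R_{\ge0}$, MAARP with the augmentation functions $\alpha_n|\lambda|^2/2$ is the iteration

$$
\begin{aligned}
X_n&=\Phi(Y_n),\\
Y_{n+1}&=Y_n+\gamma_n(U_n+M_{n+1}),\qquad U_n:=v(X_n)-\nabla g(X_n)^{\mathsf T}\Lambda_n,\\
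\Lambda_{n+1}&=\big[\Lambda_n+\gamma_n\big(g(X_n)-\alpha_n\Lambda_n\big)\big]_+ .
\end{aligned} \tag{4}
$$

Here $\nabla g$ is the Jacobian of $g$. By induction, $X_n$, $Y_n$, and $\Lambda_n$ are $\mathcal F_n$-measurable.

## IV. Convergence Analysis of MAARP

**Theorem 1:** *Let Assumptions 1–3 hold, and let*

$$
\sum_{n}\gamma_n=\infty,\qquad \sum_{n}\big(\gamma_n^2+\gamma_n^2\sigma_{n+1}^2+\gamma_n\alpha_n\big)<\infty. \tag{5}
$$

*Then a.s. the prices $(\Lambda_n)$ are bounded and $X_n$ converges to the unique variational Nash equilibrium $x_*$.*

For example, (5) holds if $(\sigma_n)$ is bounded, $\gamma_n=\Theta(n^{-p})$ with $p\in(1/2,1]$, and $\alpha_n=\alpha\gamma_n$ with any $\alpha\ge0$. Two remarks compare the statement and the method with [1]. The proof does not depend on them.

**Remark 1 (Hypotheses):** Theorem 1 contains [1, Theorem 3], which makes two further assumptions. The first is *trackability*: $\gamma_n(\alpha_n^2+C_1^2/K)\le\alpha_n/2$ for large $n$, where $C_1>0$ bounds the operator norm of $\nabla g^{\mathsf T}$. It excludes $\alpha_n\equiv0$. The second is *reciprocity*: $\Phi(y_n)\to p$ implies $F(p,y_n)\to0$. It excludes even the Euclidean projection onto the unit disc. There, $y_n=(n^2,n)$ and $p=(1,0)$ give $\Phi(y_n)\to p$, whereas $F(p,y_n)=\sqrt{n^4+n^2}-n^2\to1/2$.

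**Remark 2 (Relation to the Proof in [1]):** The subsequence argument in [1, Lemma 6] treats $\tilde v(x,\lambda)=(v(x)-\nabla g(x)^{\mathsf T}\lambda,\;g(x))$ as strictly monotone and the multiplier as unique. However, $\langle\tilde v(z)-\tilde v(z'),z-z'\rangle=0$ whenever $z$ and $z'$ differ only in their prices. The multiplier is also not unique if a constraint with a positive multiplier is listed twice. That route thus needs an additional argument. The proof below uses neither property.

### A. One-Step Bound for the Primal-Dual Iterate

Define the energy and the error weight by

$$
E_n:=1+F(x_*,Y_n)+\tfrac12|\Lambda_n-\lambda_*|^2,\qquad
\rho_n:=\gamma_n\alpha_n+\gamma_n^2\big(1+\alpha_n^2+\|M_{n+1}\|_*^2\big).
$$

We have $E_n\ge1$, and $v$, $g$, $\nabla g$ are bounded on $\mathcal X$. So there is a deterministic constant $c$ such that, for all $n$,

$$
\max\big\{|\Lambda_n-\lambda_*|,\ |\Lambda_n|,\ |g(X_n)|,\ \|U_n\|_*\big\}\le c\sqrt{E_n}. \tag{6}
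$$

**Lemma 2:** *There is a deterministic constant $C$ such that, for all $n$,*

$$
E_{n+1}-E_n\le-\gamma_nh(X_n)+\gamma_n\langle M_{n+1},X_n-x_*\rangle+C\rho_nE_n. \tag{7}
$$

*Proof:* Apply (3) to the score update. For the price update, use $|[w]_+-\lambda_*|\le|w-\lambda_*|$ and expand the square. Adding the two bounds gives

$$
E_{n+1}-E_n\le\gamma_nd_n+\gamma_n\langle M_{n+1},X_n-x_*\rangle+r_n,
$$

where

$$
\begin{aligned}
d_n&=\langle U_n,X_n-x_*\rangle+\langle\Lambda_n-\lambda_*,g(X_n)\rangle,\\
r_n&=\tfrac{\gamma_n^2}{K}\|U_n+M_{n+1}\|_*^2-\gamma_n\alpha_n\langle\Lambda_n-\lambda_*,\Lambda_n\rangle+\tfrac{\gamma_n^2}{2}|g(X_n)-\alpha_n\Lambda_n|^2 .
\end{aligned}
$$

By convexity, $g(X_n)-\nabla g(X_n)(X_n-x_*)\le g(x_*)\le0$. Since $\Lambda_n\ge0$, the terms of $d_n$ containing $\Lambda_n$ have a nonpositive sum. Dropping them and using (1), we get

$$
d_n\le\langle v(X_n),X_n-x_*\rangle-\langle\lambda_*,g(X_n)\rangle\le-h(X_n).
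$$

Finally, (6) and $E_n\ge1$ give

$$
r_n\le\Big(\tfrac{2\gamma_n^2}{K}\big(c^2+\|M_{n+1}\|_*^2\big)+c^2\gamma_n\alpha_n+c^2\gamma_n^2(1+\alpha_n^2)\Big)E_n\le C\rho_nE_n. \qquad\blacksquare
$$

### B. Control of the Noise

We use the following form of the martingale convergence theorem [15, Theorem 12.1]: if $(\xi_n)$ are real martingale differences with $\sum_n\mathbb E\xi_n^2<\infty$, then $\sum_n\xi_n$ converges a.s.

**Lemma 3:** *Under (5), the following series converge a.s.:*

$$
\sum_n\rho_n,\qquad\sum_n\gamma_nM_{n+1},\qquad\sum_n\frac{\gamma_n\langle M_{n+1},X_n-x_*\rangle}{E_n}. \tag{8}
$$

*Proof:* The sequence $(\gamma_n\alpha_n)$ is summable, hence square summable. So (5) gives $\sum_n\mathbb E\rho_n<\infty$, which settles the first series.

If $W_n$ is $\mathcal F_n$-measurable and $\|W_n\|\le w$ for a constant $w$, then the terms $\gamma_n\langle M_{n+1},W_n\rangle$ are martingale differences with second moments at most $w^2\gamma_n^2\sigma_{n+1}^2$. Their series therefore converges a.s. For the second series, take $W_n$ to be each coordinate vector in turn. For the third, take $W_n=(X_n-x_*)/E_n$, whose norm is at most the diameter of $\mathcal X$. $\blacksquare$

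### C. Convergence Proof

*Proof of Theorem 1:* Fix an outcome for which the series (8) converge. The rest of the argument is deterministic.

Divide (7) by $E_n$, use $\ln E_{n+1}-\ln E_n\le(E_{n+1}-E_n)/E_n$, and sum. The first and third series in (8) have bounded partial sums, so there is $A<\infty$ with

$$
\ln E_n+\sum_{k<n}\frac{\gamma_kh(X_k)}{E_k}\le A\qquad\text{for all }n. \tag{9}
$$

Both terms on the left are nonnegative. Hence $E_n\le e^A$ for all $n$. By (6) and (9), the prices are bounded and

$$
L:=\sup_n\|U_n\|_*<\infty,\qquad\sum_k\gamma_kh(X_k)\le Ae^A. \tag{10}
$$

Now fix $\varepsilon>0$ and let $B:=\{k:\|X_k-x_*\|\ge\varepsilon\}$. The function $h$ has a positive lower bound on the compact set $\{x\in\mathcal X:\|x-x_*\|\ge\varepsilon\}$. So (10) gives

$$
\sum_{k\in B}\gamma_k<\infty. \tag{11}
$$

Since $\sum_k\gamma_k=\infty$, for every $n$ there is a first index $m=m(n)\ge n$ outside $B$. Then $\|X_m-x_*\|<\varepsilon$, and every $k$ with $n\le k<m$ belongs to $B$. By (2) and (4),

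$$
\begin{aligned}
\|X_n-x_*\|&\le\varepsilon+\frac1K\|Y_m-Y_n\|_*\\
&\le\varepsilon+\frac LK\sum_{k\in B,\ k\ge n}\gamma_k+\frac1K\Big\|\sum_{k=n}^{m-1}\gamma_kM_{k+1}\Big\|_* .
\end{aligned} \tag{12}
$$

As $n\to\infty$, the middle term tends to zero by (11). The last term tends to zero by the Cauchy criterion for the second series in (8). Thus $\limsup_n\|X_n-x_*\|\le\varepsilon$. Since $\varepsilon$ was arbitrary, $X_n\to x_*$. $\blacksquare$

## V. Summary and Discussion

The convergence of MAARP follows from the energy bound (9) and the return estimate (12). Since $g$ is continuous, it also follows that $[g(X_n)]_+\to0$ a.s., so the resource constraints are met in the limit. Like the statement of [1, Theorem 3], Theorem 1 makes no claim that the prices converge.

The case $\gamma_n=(n+1)^{-p}$ with $p\in(0,1/2]$ is left open in [1]. In that range, bounded variance alone does not suffice. Take one agent with $\mathcal X=[-1,1]$, $\psi(x)=x^2/2$, $v(x)=-x$, and $g\equiv-1$, so that $x_*=0$. Let the $M_{n+1}$ be independent, equal to each of $\pm1/\gamma_n$ with probability $\gamma_n^2/2$, and zero otherwise. Then $\sigma_{n+1}=1$.

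If $X_n\to0$, then eventually $Y_n=X_n$, and (4) forces $\gamma_nM_{n+1}\to0$. But $\sum_n\gamma_n^2=\infty$, so by the second Borel–Cantelli lemma a.s. $|\gamma_nM_{n+1}|=1$ infinitely often. Convergence to $x_*$ therefore has probability zero in this example.

## Appendix

Both facts below are classical. We include their standard proofs for completeness.

### A. Equilibrium and Lagrange Multiplier

**Proposition 4:** *Under Assumptions 1–3, there is a unique variational Nash equilibrium $x_*$, and (1) holds for some $\lambda_*\ge0$.*

*Proof:* A variational inequality with a continuous map on a nonempty compact convex set has a solution [16, Corollary 2.2.5]. Two solutions $x,x'$ satisfy $\langle v(x)-v(x'),x-x'\rangle\ge0$, so they coincide by Assumption 1.

Put $f(x)=\langle v(x_*),x_*-x\rangle$, which is nonnegative on $\mathcal Q$. The convex set

$$
S=\{(s,w)\in\mathbb R\times\mathbb R^R:\ s>f(x)\text{ and }w>g(x)\text{ for some }x\in\mathcal X\}
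$$

therefore omits the origin. A separating hyperplane gives $(\mu,\lambda)\ne0$ with $\mu s+\langle\lambda,w\rangle\ge0$ on $S$. Since $S$ is closed under increasing any coordinate, $(\mu,\lambda)\ge0$. Letting $(s,w)$ decrease to $(f(x),g(x))$ gives $\mu f(x)+\langle\lambda,g(x)\rangle\ge0$ for all $x\in\mathcal X$. The choice $x=\bar x$ rules out $\mu=0$, so we may take $\lambda_*=\lambda/\mu$. $\blacksquare$

### B. Lipschitz Continuity of the Mirror Map

**Proposition 5:** *The mirror map satisfies (2).*

*Proof:* Let $x=\Phi(y)$, $x'=\Phi(y')$, and $q=\langle y,\cdot\rangle-\psi$. For $t\in(0,1)$, maximality and strong concavity give

$$
q(x)\ge q\big((1-t)x+tx'\big)\ge(1-t)q(x)+tq(x')+\tfrac K2t(1-t)\|x-x'\|^2 .
$$

Rearranging, dividing by $t$, and letting $t\to0$ yields $q(x)-q(x')\ge\frac K2\|x-x'\|^2$. Adding the same inequality with $y$ and $y'$ exchanged, we get

$$
K\|x-x'\|^2\le\langle y-y',x-x'\rangle\le\|y-y'\|_*\|x-x'\|. \qquad\blacksquare
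$$
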